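# One Inequality for the Spectral and Hadamard Bounds for D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Lee and Wayne bounded the optimal value of a D-optimal design problem by the lesser of a *spectral* bound and a *Hadamard* bound, assuming that the points forced into the design span the parameter space. We give a short self-contained proof of their theorem, in which the two bounds are one rank-one estimate applied in two orthonormal bases. The proof invokes neither eigenvalue interlacing nor Hadamard's inequality. We also (*i*) reprove their NP-hardness reduction without auxiliary lemmata, and (*ii*) evaluate the limit of their perturbed spectral bound, assuming only that the full set of candidate points spans.

KEY WORDS AND PHRASES: D-optimal; Design; Singular values; Rank-one update; NP-hard.

## 1. Introduction.

Suppose that an experiment at a $1\times m$ design point $x_i$ yields the response

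$$y_i=x_i\beta+\epsilon_i\quad(i\in N),$$

where $\beta$ is unknown and the errors are i.i.d. with mean zero and finite variance. Throughout, the $n=|N|$ candidate points are assumed to span $\mathbb R^m$. For $S\subset N$, write $X(S)$ for the matrix with rows $x_i$, $i\in S$, and put $D(S):=X^t(S)X(S)$. An $f$-set $F$ of compulsory points, an $e$-set $E\supset F$ of eligible points, and a size $s$ with $f\le s\le e$ determine the D-optimal design problem

$$P(F,E,s):\qquad \max\big\{\det(D(S))\ :\ F\subset S\subset E,\ |S|=s\big\}.$$

Welch (1982) attacked such problems by branch-and-bound, using a bound derived from Hadamard's inequality. Ko, Lee and Wayne (1994; see also 1998) adapted that bound and added one based on singular values. Their main theorem, numbered Proposition 3.1 both there and here, says that both bounds are valid when $D(F)$ is nonsingular. Their proof rests on three general theorems. Sylvester's determinant identity converts the objective to a principal minor, interlacing gives the spectral bound, and Hadamard's inequality gives the other bound. Interlacing is also the route taken for maximum-entropy sampling by Ko, Lee and Queyranne (1995) and in the recent account of Xu (2026). Familiar variants substitute Weyl's monotonicity theorem or the Cauchy-Binet formula for interlacing, and they still need a separate argument for the Hadamard bound.

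In Section 2, which is independent of the rest, we shorten the NP-hardness proof of Ko, Lee and Wayne. In Section 3, we prove their main theorem under its original hypothesis. The idea is that an orthogonal change of the chosen rows preserves $D(S)$ but alters the row norms. A single estimate in terms of row norms therefore gives both bounds. The earlier proof is also brief if its three theorems are granted. The simplification here is that they are replaced by one line of rank-one algebra and the fact that $k-1$ homogeneous linear equations in $k$ unknowns have a nonzero solution. The same argument gives bounds that can be smaller than both of the original ones. We finish with the singular case, where a closed formula replaces two lemmata of Ko, Lee and Wayne and supplies the exact limit that they asked for.

The ingredients are classical. The rank-one determinant update is standard in design augmentation (see Dykstra (1971)). Choosing a vector orthogonal to the leading eigenvectors is the dimension count behind the Courant-Fischer theorem. Extremal principles over orthonormal systems go back to Fan (1951) and Wielandt (1955); see Bhatia (1997, Chapter III) for the use of bases adapted to eigenvectors. Our contribution to the main theorem is the arrangement of these ideas into one proof of both bounds.

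## 2. Computational Complexity.

As in Ko, Lee and Wayne, the reduction starts from the following standard result.

**Proposition 2.1.** (Schaefer; see Garey and Johnson (1979), pp. 68-69). It is NP-complete to decide whether the vertices of a simple graph on $3h$ vertices can be covered by $h$ vertex-disjoint triangles.

**Proposition 2.2.** (Ko, Lee and Wayne). The problem $P(F,E,s)$ is NP-hard, even when $F=\emptyset$, $E=N$, $s=m$, and every design point is a $\{0,1\}$-vector with exactly two ones.

**Proof:** Let $G$ be a simple graph on the vertices $1,\dots,m$, where $m=3h$. Take the incidence vectors of its edges as the design points. We claim that $G$ has the required triangles if and only if some $m$-set $S$ of edges has $|\det(X(S))|\ge 2^h$, that is, $\det(D(S))\ge 4^h$.

If $S$ consists of the edges of $h$ disjoint triangles, then after reordering, $X(S)$ is block diagonal with $h$ blocks of determinant $\pm2$.

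Conversely, let $|\det(X(S))|\ge 2^h$. The permutation expansion of this determinant has a nonzero term, so we may order the rows to put ones on the diagonal. Row $v$ is then an edge $\{v,g(v)\}$. We have $g(v)\ne v$, and $g(g(v))\ne v$ because different rows are different edges. Thus the cycles of the map $g$, which are pairwise disjoint, have length at least 3, and their number $c$ is at most $h$.

A permutation $\pi$ contributes to the determinant only if $\pi(v)\in\{v,g(v)\}$ for every $v$. In that case each nontrivial cycle of $\pi$ is a cycle of $g$. So there are at most $2^c$ nonzero terms, each equal to $\pm1$. This forces $c=h$, and the cycles of $g$ are the required triangles.

If the design points do not span $\mathbb R^m$, which Gaussian elimination detects, then the claim shows that the answer is no. Otherwise an optimal design decides the question, and Proposition 2.1 applies. ■

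The reduction is that of Ko, Lee and Wayne; only its verification differs. Bruhn and Rautenbach (2018, Proposition 5) prove the underlying estimate $|\det(X(S))|\le 2^{m/3}$ by a short induction.

## 3. Upper Bounds.

Assume for now that $D(F)$ is nonsingular, with Cholesky factorization $D(F)=LL^t$. Put

$$k:=s-f,\qquad p:=e-f,\qquad Y:=X(E\setminus F)\,L^{-t}.$$

Label the elements of $E\setminus F$ as $1,\dots,p$, so that the Euclidean norms of the rows of $Y$ are $\phi_1\ge\dots\ge\phi_p$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, continued by zeros. Thus

$$YY^t=\sum_{i=1}^p\sigma_i^2\,u_i^tu_i$$

for some orthonormal row vectors $u_1,\dots,u_p$. The *Hadamard bound* and the *spectral bound* are

$$\mathcal H(F,E,s):=\det(D(F))\prod_{j=1}^k(1+\phi_j^2),\qquad 
\mathcal S(F,E,s):=\det(D(F))\prod_{j=1}^k(1+\sigma_j^2).$$

**Proposition 3.1.** (Ko, Lee and Wayne). If $D(F)$ is nonsingular, then

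$$\max\{\det(D(S)):F\subset S\subset E,\ |S|=s\}\le\min\{\mathcal H(F,E,s),\,\mathcal S(F,E,s)\}.$$

**Proof:** Fix a feasible $S$, and let $V$ be the $k$-dimensional space of row vectors in $\mathbb R^p$ supported on $S\setminus F$. For any orthonormal basis $q_1,\dots,q_k$ of $V$, the sum $\sum_j q_j^tq_j$ is the orthogonal projection onto $V$, namely the diagonal $\{0,1\}$-matrix that selects $S\setminus F$. Hence, with $z_j:=q_jY$,

$$L^{-1}D(S)L^{-t}=I+z_1^tz_1+\dots+z_k^tz_k .$$

Starting from $I$, add these terms one at a time. Every partial sum $B$ is symmetric with all eigenvalues at least 1, so

$$\frac{\det(B+z^tz)}{\det(B)}=\det(I+B^{-1}z^tz)=1+zB^{-1}z^t\le 1+\|z\|^2 .$$

(The second equality holds because a matrix of rank at most one has eigenvalues $0,\dots,0$ and its trace.) Multiplying over the $k$ steps, we get

$$\det(D(S))\le\det(D(F))\prod_{j=1}^k\big(1+\|q_jY\|^2\big).\tag{1}$$

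First take the coordinate basis of $V$, in increasing order of index. Then $\|q_jY\|\le\phi_j$, and (1) gives the Hadamard bound.

Next choose $q_k,q_{k-1},\dots,q_1$ in turn, taking for $q_j$ a unit vector of $V$ orthogonal to

$$u_1,\dots,u_{j-1},\ q_{j+1},\dots,q_k .$$

Such a vector exists, since these are $k-1$ conditions and $\dim V=k$. The $q_j$ form an orthonormal basis of $V$, and

$$\|q_jY\|^2=\sum_{i=j}^p\sigma_i^2\,(q_ju_i^t)^2\le\sigma_j^2 .$$

Now (1) gives the spectral bound. ■

Since both bounds come from (1), we may switch from one choice of basis to the other part of the way through.

**Corollary 3.2.** If $D(F)$ is nonsingular and $r\in\{0,1,\dots,k\}$, then every feasible $S$ satisfies

$$\det(D(S))\le\det(D(F))\prod_{j=1}^r(1+\sigma_j^2)\prod_{j=r+1}^k(1+\phi_j^2).$$

**Proof:** Keep the vectors $q_{r+1},\dots,q_k$ of the coordinate basis, choose $q_r,\dots,q_1$ by the second rule, and apply (1). ■

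Hoffman, Lee and Williams (2001) interpolate between diagonal and spectral bounds in a different way, by partitioning the index set.

**Example 3.3. Improving on Both Bounds.** Let $X(F)=I_3$ and $s=6$. Let $E\setminus F$ consist of two copies of each of $(3,0,0)$, $(0,1,0)$ and $(0,0,1)$. Then

$$\phi^2=(9,9,1,1,1,1),\qquad \sigma^2=(18,2,2,0,0,0),$$

so $\mathcal H(F,E,s)=200$ and $\mathcal S(F,E,s)=171$. Corollary 3.2 with $r=2$ gives $19\cdot3\cdot2=114$. The optimal value is 40. ■

We now allow $D(F)$ to be singular. Following Mitchell (1974), Ko, Lee and Wayne work with

$$D_\alpha(S):=D(S)+(\alpha/n)D(N)\qquad(\alpha>0),$$

which is positive definite because the candidate points span. Define $L_\alpha$, $Y_\alpha$, $\sigma_i(\alpha)$ and $\mathcal S_\alpha(F,E,s)$ as above, with $D_\alpha(F)$ in place of $D(F)$. The proof of Proposition 3.1 applies unchanged to $\det(D_\alpha(S))$.

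Their Proposition 3.8 asserts that $\mathcal S_\alpha(F,E,s)$ has a finite limit as $\alpha\downarrow0$. They argue by balancing the order of vanishing of $\det(D_\alpha(F))$ against the growth of the singular values. No such estimates are needed if we factor out $\det(D_\alpha(E))$ instead. For nonsingular $D(F)$, this factorization is Lemma 12 of Ponte, Fampa and Lee (2023). The same authors (2025) normalize by $D(E)$ in order to handle singular $D(F)$.

**Proposition 3.4.** Let $D(N)$ be nonsingular, and let $D(F)$ have any rank. If $D(E)$ is nonsingular, and $\mu_1\ge\dots\ge\mu_m$ are the eigenvalues of $D^{-1}(E)D(F)$, then

$$\lim_{\alpha\downarrow0}\mathcal S_\alpha(F,E,s)=\det(D(E))\prod_{i=1}^{m-k}\mu_i ,$$

where the product is 1 if $k\ge m$. If $D(E)$ is singular, then the limit is 0.

**Proof:** The matrix $D_\alpha^{-1}(F)D_\alpha(E)$ is similar to

$$L_\alpha^{-1}D_\alpha(E)L_\alpha^{-t}=I+Y_\alpha^tY_\alpha ,$$

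so its eigenvalues are $1+\sigma_i^2(\alpha)$, $1\le i\le m$. Their product is $\det(D_\alpha(E))/\det(D_\alpha(F))$. Their reciprocals, ordered as $\mu_1(\alpha)\ge\dots\ge\mu_m(\alpha)$, lie in $(0,1]$ and are the eigenvalues of $D_\alpha^{-1}(E)D_\alpha(F)$. The spectral bound omits from this product exactly the factors with $k<i\le m$. Therefore

$$\mathcal S_\alpha(F,E,s)=\det(D_\alpha(E))\prod_{i=1}^{m-k}\mu_i(\alpha).$$

If $D(E)$ is nonsingular, then $\mu_i(\alpha)\to\mu_i$ by continuity of eigenvalues. Otherwise $0\le\mathcal S_\alpha(F,E,s)\le\det(D_\alpha(E))\to0$. ■

**Example 3.5. The Exact Limit.** Ko, Lee and Wayne consider the points $(1,1)$, $(-1,1)$, $(1,0)$, $(0,1)$, with $E=N$ and only the first point compulsory. Here $D(E)=3I_2$ and $\mu=(2/3,0)$. For $s=3$ the limit is 9, in agreement with their direct calculation. For $s=2$ it is 6. ■
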